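\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{On a Short Proof of the Limit Theorems\\ for the Separating Hill Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The tail of a heavy tailed elliptical distribution is described by a single extreme value index. The separating Hill estimator of this index is the Hill estimator of the Mahalanobis distances of the observations. Heikkil\"a, Dominicy and Ilmonen proved that it remains consistent and asymptotically normal when these distances are computed from estimated location and scatter. We derive both results from one deterministic inequality, whose proof consists of comparing two norms, applying the triangle inequality and sorting. The inequality holds for arbitrary data, and its constants do not depend on the dimension, the sample size or the number of order statistics used.
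\end{abstract}

\section{Introduction}

Risk assessment in insurance, finance and the environmental sciences often concerns events larger than anything on record. Extreme value theory permits such extrapolation once the extreme value index has been estimated. For heavy tailed univariate data, the standard estimator is that of \citet{Hill}.

Multivariate observations must be ranked before this estimator can be applied. For elliptical distributions, \citet{DIV} rank them by their Mahalanobis distances from the center, and so obtain the separating Hill estimator. The distances involve the location and the scatter, which are unknown. Estimating them makes the distances dependent and may change which observations count as extreme. Nevertheless, \citet{HDI,HDI19} proved that consistent estimates preserve the consistency of the separating Hill estimator, and that $\sqrt n$-consistent estimates preserve its limiting distribution.

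We give a simpler proof of these results. \citet{HDI} expand the squared distances and follow a quadratic error term through two lemmas. We leave the distances unsquared. A change of location is then an additive error, and a change of scatter is a multiplicative one. Errors of both kinds pass to the order statistics without any computation. As in the original proof, the only results from extreme value theory that we need are the classical limit theorems for the Hill estimator of an i.i.d.\ univariate sample.

Section \ref{sec:univariate} states these classical theorems. Section \ref{sec:known} defines the separating Hill estimator and describes earlier work. The whole proof is in Section \ref{sec:estimated}.

\section{Hill estimator for univariate observations}\label{sec:univariate}

Let $F$ be a distribution function, and let $U(t)=\inf\{x : F(x)\ge 1-1/t\}$ for $t>1$. We use the following characterization as a definition \citep[Theorem 1.2.1]{dHF}.

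\begin{definition}
The distribution $F$ has extreme value index $\gamma>0$ if $F(t)<1$ for all $t$ and
\[
\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-1/\gamma}\qquad\text{for all } x>0.
\]
\end{definition}

We write $s_{(1,n)}\ge\dots\ge s_{(n,n)}$ for real numbers $s_1,\dots,s_n$ sorted in decreasing order. If $1\le k<n$ and $s_{(k+1,n)}>0$, their Hill estimator is
\[
\hat H_{k,n}=\frac1k\sum_{i=1}^k\log s_{(i,n)}-\log s_{(k+1,n)}.
\]
Throughout the paper, $k_n$ is a sequence of integers with $k_n\to\infty$ and $k_n/n\to0$. In the next two theorems, the $s_j$ are i.i.d.\ with distribution $F$.

\begin{theorem}\label{thm:mason}
If $F$ has extreme value index $\gamma>0$, then $\hat H_{k_n,n}\to_P\gamma$.
\end{theorem}

\noindent
This is due to \citet{Mason}. Asymptotic normality was studied by \citet{HT}, among others. We quote it from \citet[Theorem 3.2.5]{dHF}.

\begin{theorem}\label{thm:clt}
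Let $\gamma>0$ and $\rho\le0$, and let $A$ be a function of constant sign that tends to zero at infinity. Suppose that
\begin{equation}\label{eq:second}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho}\qquad\text{for all } x>0,
\end{equation}
where the right hand side means $x^\gamma\log x$ if $\rho=0$. If $\sqrt{k_n}\,A(n/k_n)\to\lambda\in\mathbb R$, then
\[
\sqrt{k_n}\left(\hat H_{k_n,n}-\gamma\right)\to_D\mathcal N\left(\frac{\lambda}{1-\rho},\gamma^2\right).
\]
\end{theorem}

\section{Separating Hill estimator with known parameters}\label{sec:known}

A random vector $X$ in $\mathbb R^d$ is elliptical, with location $\mu$ and symmetric positive definite scatter $\Sigma$, if it is distributed as $\mu+\mathcal R\,\Sigma^{1/2}\Theta$. Here $\Theta$ is uniform on the unit sphere, and the generating variate $\mathcal R\ge0$ is independent of $\Theta$ \citep{FKN}. By the extreme value index and the function $U$ of an elliptical distribution we mean those of $\mathcal R$.

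\begin{definition}
For a symmetric positive definite matrix $V$, the Mahalanobis distance is the metric
\[
d_V(x,y)=\left((x-y)^TV^{-1}(x-y)\right)^{1/2}.
\]
For a sample $S_n=(X_1,\dots,X_n)$ and a point $m\in\mathbb R^d$, the separating Hill estimator $\hat H_d(S_n,m,V,k,n)$ is the Hill estimator $\hat H_{k,n}$ of the numbers $d_V(X_j,m)$, $1\le j\le n$.
\end{definition}

For an i.i.d.\ elliptical sample, the distances $d_\Sigma(X_j,\mu)$ are i.i.d.\ copies of $\mathcal R$. Theorems \ref{thm:mason} and \ref{thm:clt} therefore apply directly to $\hat H_d(S_n,\mu,\Sigma,k_n,n)$, as observed by \citet{DIV}.

\bigskip

For estimated parameters, we keep the plan of \citet{HDI}, which is to compare the largest estimated distances with the largest true ones, rank by rank. Their Lemma 1 bounds the error in a squared distance by a quadratic polynomial, built from four auxiliary sequences, and finds a range on which the resulting lower bound is monotone. Their Lemma 2 passes to logarithms. The limiting distribution then requires a rate for the inverse of the estimated scatter and a series expansion. Lemma \ref{lem:main} below replaces all of these steps. Estimated Mahalanobis distances were later used for extreme quantile regions by \citet{PIV24,PIV25}.

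There are also general results on Hill estimators of approximated data. Those of \citet{Virta} and \citet[Theorem 2]{PAGIV} control the largest absolute error. The latter is proved by sorting a two-sided bound, as we do below, but it does not give the full theorem in the present setting. It requires the largest error to be $o_P(U(n/k_n)/\sqrt{k_n})$, whereas a scatter error of order $n^{-1/2}$ typically moves the largest distance by an amount of order $n^{-1/2}U(n)$. For a Pareto tail, this forces $k_n=o(n^{1/(1+2\gamma)})$.

Closest to our argument is the treatment of regression residuals by \citet{GSU}. They allow errors proportional to one plus the size of the variable, and \eqref{eq:affine} below is a bound of that kind. They obtain the limiting distribution of the Hill estimator from a Gaussian approximation of the tail quantile process, under a second order condition. Neither this kind of error bound nor the sorting step is thus new. Our contribution is to observe that the metric $d_\Sigma$ supplies such a bound at once, and to turn it directly into an explicit inequality between the two estimators.

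\section{Separating Hill estimator with estimated parameters}\label{sec:estimated}

Let $\hat\mu_n\in\mathbb R^d$ be an estimate of $\mu$, and let the symmetric matrix $\hat\Sigma_n$ be an estimate of $\Sigma$. We measure their errors by
\[
\delta_n=\left\|\Sigma^{-1/2}(\hat\mu_n-\mu)\right\|=d_\Sigma(\hat\mu_n,\mu),
\qquad
\varepsilon_n=\left\|\Sigma^{-1/2}(\hat\Sigma_n-\Sigma)\Sigma^{-1/2}\right\|,
\]
using the Euclidean norm and the associated operator norm. The true and the estimated distances are
\[
R_j=d_\Sigma(X_j,\mu),\qquad E_j=d_{\hat\Sigma_n}(X_j,\hat\mu_n),\qquad 1\le j\le n.
\]
We denote the true threshold by $r_n=R_{(k_n+1,n)}$, and the two estimators by
\[
H_n^R=\hat H_d(S_n,\mu,\Sigma,k_n,n),\qquad
H_n^E=\hat H_d(S_n,\hat\mu_n,\hat\Sigma_n,k_n,n).
\]
An estimator may be given any value on the event where it is undefined. The proofs show that the probability of this event tends to zero.

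\subsection{Comparing the two estimators}

The following lemma involves no probability. It holds for any points $X_1,\dots,X_n$, with or without ties.

\begin{lemma}\label{lem:main}
If $\varepsilon_n<1$ and $\delta_n<r_n$, then $H_n^R$ and $H_n^E$ are defined, and
\begin{equation}\label{eq:main}
\left|H_n^E-H_n^R\right|\le\frac12\log\frac{1+\varepsilon_n}{1-\varepsilon_n}+\log\frac{1+\delta_n/r_n}{1-\delta_n/r_n}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $n$. The eigenvalues of $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ lie in $[1-\varepsilon,1+\varepsilon]$, so $\hat\Sigma$ is positive definite. Put $z_j=\Sigma^{-1/2}(X_j-\hat\mu)$. Then $E_j=(z_j^TW^{-1}z_j)^{1/2}$, and $R_j-\delta\le\|z_j\|\le R_j+\delta$ by the triangle inequality. Hence
\begin{equation}\label{eq:affine}
\frac{R_j-\delta}{\sqrt{1+\varepsilon}}\le E_j\le\frac{R_j+\delta}{\sqrt{1-\varepsilon}},\qquad 1\le j\le n.
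\end{equation}
Sorting preserves termwise inequalities, since $s_{(i)}=\max_{|J|=i}\min_{j\in J}s_j$. As both bounds in \eqref{eq:affine} are increasing functions of $R_j$, the same inequalities hold with $R_{(i)}$ and $E_{(i)}$ in place of $R_j$ and $E_j$. For $i\le k+1$ we divide them by $R_{(i)}\ge r>\delta$ and get
\[
0<\frac{1-\delta/r}{\sqrt{1+\varepsilon}}\le\frac{E_{(i)}}{R_{(i)}}\le\frac{1+\delta/r}{\sqrt{1-\varepsilon}}.
\]
The logarithms of these $k+1$ ratios therefore lie in one interval, whose length is the right hand side of \eqref{eq:main}. Finally,
\[
H^E-H^R=\frac1k\sum_{i=1}^k\log\frac{E_{(i)}}{R_{(i)}}-\log\frac{E_{(k+1)}}{R_{(k+1)}}
\]
is the difference of two points of that interval.
\end{proof}

\subsection{Consistency and limiting distribution}

We can now prove Theorems 5 and 6 of \citet{HDI}. In both statements, $X_1,X_2,\dots$ are i.i.d.\ and elliptical, with location $\mu$, scatter $\Sigma$ and extreme value index $\gamma>0$. The estimates may depend on the sample in any way.

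\begin{theorem}\label{thm:consistency}
If $\hat\mu_n\to_P\mu$ and $\hat\Sigma_n\to_P\Sigma$, then $H_n^E\to_P\gamma$.
\end{theorem}

\begin{proof}
By the law of large numbers, the proportion of indices $j\le n$ with $R_j\ge1$ tends to $P(\mathcal R\ge1)>0$. Since $(k_n+1)/n\to0$, it follows that $P(r_n\ge1)\to1$. Moreover, $\varepsilon_n\to_P0$ and $\delta_n\to_P0$. We apply Lemma \ref{lem:main} on the event where $r_n\ge1$ and $\varepsilon_n,\delta_n\le\frac12$. As $\log\frac{1+t}{1-t}\le3t$ for $0\le t\le\frac12$, this gives
\begin{equation}\label{eq:linear}
P\left(\left|H_n^E-H_n^R\right|\le3(\varepsilon_n+\delta_n)\right)\to1.
\end{equation}
Thus $H_n^E-H_n^R\to_P0$, and $H_n^R\to_P\gamma$ by Theorem \ref{thm:mason}.
\end{proof}

\begin{theorem}\label{thm:limit}
Suppose that $\sqrt n(\hat\mu_n-\mu)$ and $\sqrt n(\hat\Sigma_n-\Sigma)$ are bounded in probability, as is the case when they converge in distribution. Then
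\[
H_n^E-H_n^R=O_P(n^{-1/2}),
\]
and if one of the sequences $\sqrt{k_n}(H_n^E-\gamma)$ and $\sqrt{k_n}(H_n^R-\gamma)$ converges in distribution, the other converges to the same limit. In particular, if $U$ satisfies \eqref{eq:second} and $\sqrt{k_n}\,A(n/k_n)\to\lambda\in\mathbb R$, then
\[
\sqrt{k_n}\left(H_n^E-\gamma\right)\to_D\mathcal N\left(\frac{\lambda}{1-\rho},\gamma^2\right).
\]
\end{theorem}

\begin{proof}
Now $\varepsilon_n+\delta_n=O_P(n^{-1/2})$, so \eqref{eq:linear} gives the first claim. Since $k_n/n\to0$, we have $\sqrt{k_n}(H_n^E-H_n^R)\to_P0$. The other claims follow from Slutsky's theorem and Theorem \ref{thm:clt}.
\end{proof}

\subsection{Remarks on the assumptions}

The proof is now complete, and we add two comments. First, \eqref{eq:linear} shows that the limiting distribution is preserved as soon as the errors of $\hat\mu_n$ and $\hat\Sigma_n$ are $o_P(k_n^{-1/2})$. Since $H_n^E$ does not change when $\hat\Sigma_n$ is multiplied by a positive number, it also suffices to estimate the scatter up to scale.

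Second, the wording of Theorem \ref{thm:limit} differs from that of \citet[Theorem 6]{HDI} in the description of the asymptotic mean. Their definition of $\lambda$ omits the factor $\sqrt{k_n}$. This is a misprint, as the factor is present in their Theorem 4. They also take $A$ and $\rho$ from second order extended regular variation, that is, from the rate at which $(U(tx)-U(t))/a(t)$ approaches $(x^\gamma-1)/\gamma$ for a suitable positive function $a$. Every distribution in that class has extreme value index $\gamma$. Theorem \ref{thm:limit} therefore covers the whole class, and it yields their conclusion whenever the limit under known parameters, which they quote, is valid.

For the formula $\lambda/(1-\rho)$, however, $A$ and $\rho$ should be taken from \eqref{eq:second}, even when the parameters are known. For example, let $U(t)=t+1+1/t$ and $k_n=\lfloor n^{2/3}\rfloor$. Then
\[
\frac{U(tx)-U(t)}{t}-(x-1)=t^{-2}\left(\frac1x-1\right),
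\]
so the extended condition holds with the rate function $t^{-2}$, which would suggest the asymptotic mean $0$. But \eqref{eq:second} holds with $\gamma=1$, $\rho=-1$ and $A(t)=-1/t$. Hence $\lambda=-1$, and the asymptotic mean of both estimators is $-1/2$.

\end{document}
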